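# Minimum-Effort Powered Descent in a Convex Pyramid: Exact Guidance for Wide Pyramids and a Switching Bound for All Pyramids

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-effort soft landing inside a convex inverted pyramid is studied without assuming a sequence of arcs. The lander is a point mass in constant gravity, has unbounded thrust, and starts strictly inside the pyramid. If the inward face normals have pairwise nonnegative inner products, as they do when no face is steeper than 45°, the problem is solved for every initial velocity and flight time. The optimal trajectory makes at most one contact with each of the $m$ faces before touchdown. The controller is continuous and piecewise linear, has at most $m$ switching points, and is given exactly by a convex program in $2m$ variables. The bound $m$ is sharp. The face-then-edge trajectory of Frenkel and Shaferman is shown to be optimal exactly when the dihedral angle $\beta$ at the edge is at most 90°, which never holds in a right square pyramid. For obtuse $\beta$, its worst-case cost ratio at a prescribed flight time is exactly $1/\sin^2\beta$. For every convex pyramid, the optimal free-final-time controller is proved to be piecewise linear, with an explicit logarithmic bound on the number of switching points.

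## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,\ V,\ u,\ g$ | position, velocity, thrust acceleration, and gravity vectors |
| $t_f,\ t_{go}$ | final time and time-to-go |
| $K,\ n_i,\ G_{ij}$ | pyramid, inward unit normals, and $n_i\cdot n_j$ |
| $\tau,\ R,\ w,\ a$ | transformed time, position, initial velocity, and acceleration |
| $y_i,\ Z_i$ | transformed distance from plane $i$, and its zero set |
| $d_i,\ v_i$ | $y_i(0)$ and $-y_i'(0)$ |
| $J_0,\ J^*,\ W$ | unconstrained optimal cost, constrained optimal cost, and $J^*-J_0$ |
| $\langle\cdot,\cdot\rangle,\ \lVert\cdot\rVert$ | inner product and norm of $L^2(0,\infty)$ |
| $(\cdot)_+,\ (\cdot)'$ | positive part, and derivative in $\tau$ |

## I. Introduction

A powered-descent guidance law has to bring a lander to rest at a chosen site while keeping it clear of the terrain. Analytical laws are valued for this task because they are cheap to evaluate and their behavior can be established before flight.

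The classical examples are E-guidance [1] and the Apollo law [2]. D'Souza [3] showed that a thrust acceleration linear in time minimizes the control effort, and found a quartic for the optimal flight time. These laws ignore the ground. Waypoints can be added to avoid it [4]. More recently, Nataf and Shaferman [5] combined analytical avoidance of a flat ground with a thrust bound.

Path constraints have mostly been studied for fuel-type costs, either by discretized convex optimization [6] or through the maximum principle. Leparoux, Hérissé, and Jean [7] determined the thrust structure under a glide-slope constraint, and bounded the number of contacts for constant mass and a single horizontal plane. For a quadratic cost, touch points and boundary arcs of a scalar double integrator go back to Bryson, Denham, and Dreyfus [8]. They also appear in the theory of scalar cubic splines with obstacles [9].

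The closest work is that of Frenkel and Shaferman [10], who posed the minimum-effort problem inside a convex pyramid. They took the trajectory to consist of a free arc, an arc on a face, and an arc on an edge of that face, or an initial part of this sequence. They derived the corresponding controller in closed form and showed that its flight time is no longer than the unconstrained one. Their optimality argument considers one face at a time, so it does not account for the coupling between faces that are not perpendicular.

This paper treats all faces together, in the same model and for any initial position strictly inside the pyramid. There are four results.

1. For pyramids with $n_i\cdot n_j\ge0$ for all $i,j$, which include the one simulated in [10], the globally optimal law is obtained for every initial velocity and flight time. It has at most one switching point per face, and this count is sharp (Theorem 1).
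2. The face-then-edge trajectory of [10] is optimal exactly when the dihedral angle at the edge is not obtuse. In the obtuse case its worst-case loss at a prescribed flight time is determined (Theorem 2).
3. In every pyramid, an equation is obtained for the true optimal flight time. This time is strictly shorter than the unconstrained optimal time if the unconstrained optimal trajectory leaves the pyramid. It is unique under an explicit bound on the closing speed (Theorem 3).
4. In every pyramid, the free-final-time controller is piecewise linear, and its number of switching points has an explicit bound that is logarithmic in the initial data (Theorem 4).

Two of the tools have classical origins. The change of variables in Sec. III uses the projective covariance of the fourth derivative, known as Bol's lemma [11]. Finite-dimensional dual problems involving positive parts are familiar from shape-preserving interpolation [12].

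Sections II and III give the model and the optimization problem. Section IV derives the guidance law, Sec. V evaluates it, and Sec. VI concludes. Three technical arguments are placed in the Appendices.

## II. Models Derivation

The model is that of [10]. The frame is inertial, with its origin at the landing site and its $z$-axis pointing down. There is no drag, and $g\ne0$ is constant:

$$\dot r=V,\qquad \dot V=u+g,\qquad r(0)=r_0,\quad V(0)=V_0. \tag{1}$$

The thrust acceleration $u$ may be any square-integrable function with values in $\mathbb R^3$.

## III. Optimization Problem Formulation

The problem is to minimize

$$J=\frac12\int_0^{t_f}|u|^2\,dt\qquad\text{subject to}\qquad r(t_f)=V(t_f)=0 \tag{2}$$

and to the path constraint

$$r(t)\in K=\{r:\ n_i\cdot r\ge0,\ i=1,\dots,m\}. \tag{3}$$

The pyramid $K$ has nonempty interior, contains no line, and has $m\ge3$ distinct faces. **Throughout, $r_0$ is an interior point of $K$.** The final time is prescribed until Sec. IV.F.

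We call $K$ *wide* if $G_{ij}=n_i\cdot n_j\ge0$ for all $i,j$. If every face is inclined at most 45° to the horizontal, then every normal is within 45° of the upward vertical, and $K$ is wide. The dihedral angle $\beta$ between adjacent faces satisfies $\cos\beta=-G_{ij}$.

Because $K$ is a cone, a change of variables removes the terminal conditions. Let

$$\lambda=1-\frac t{t_f},\qquad \tau=\frac t\lambda\in[0,\infty),\qquad r(t)=\lambda^3R(\tau). \tag{4}$$

Then $d\tau/dt=\lambda^{-2}$ and $V=\lambda R'-3\lambda^2R/t_f$, so

$$R(0)=r_0,\qquad R'(0)=w:=V_0+\frac{3r_0}{t_f}. \tag{5}$$

With $a=R''$, a second differentiation gives

$$u=-g-\frac{6r}{t_{go}^2}-\frac{4V}{t_{go}}+\frac{a(\tau)}{\lambda}. \tag{6}$$

Define

$$E(r,V,s)=\frac{2|V|^2}{s}+\frac{6\,r\cdot V}{s^2}+\frac{6|r|^2}{s^3}\ge0,\qquad J_0=\frac{|g|^2t_f}2+g\cdot V_0+E(r_0,V_0,t_f). \tag{7}$$

**Lemma 1.** *Equation (4) maps the admissible trajectories bijectively onto the curves $R:[0,\infty)\to K$ that satisfy Eq. (5) and have $a\in L^2$. Moreover, $J=J_0+\frac12\lVert a\rVert^2$.*

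*Proof.* Clearly $r\in K$ if and only if $R\in K$. Direct differentiation gives

$$\frac12|\dot V|^2+\frac d{dt}E(r,V,t_{go})=\frac12\left|\dot V+\frac{6r}{t_{go}^2}+\frac{4V}{t_{go}}\right|^2=\frac12|a|^2\frac{d\tau}{dt}.$$

If $r$ is admissible, the Cauchy–Schwarz inequality gives $V=o(t_{go}^{1/2})$ and $r=o(t_{go}^{3/2})$. Hence $E\to0$ at touchdown, and

$$\frac12\int_0^{t_f}|\dot V|^2dt=E(r_0,V_0,t_f)+\frac12\lVert a\rVert^2.$$

Expanding $|u|^2=|\dot V-g|^2$ gives the formula for $J$.

Conversely, let $a\in L^2$. Then $R'=O(\tau^{1/2})$ and $R=O(\tau^{3/2})$. Since $\lambda=O(1/\tau)$, both $r$ and $V$ tend to zero. The differential identity and $E\ge0$ give $\dot V\in L^2$. ∎

It remains to solve

$$W(r_0,w)=\min\left\{\tfrac12\lVert a\rVert^2:\ R(0)=r_0,\ R'(0)=w,\ R(\tau)\in K\text{ for all }\tau\ge0\right\}. \tag{8}$$

The feasible accelerations form a closed convex subset of $L^2$. It is nonempty, since one can brake to rest near $r_0$. There is therefore a unique minimizer $a^*$, and $J^*=J_0+W$.

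## IV. Guidance Law Derivation

### A. Unconstrained Solution and Optimality Conditions

If $w\in K$, the line $R=r_0+w\tau$ is feasible and $a^*=0$. Equation (6) is then the law of [3], with cost $J_0\ge0$. To treat the general case, set

$$y_i=n_i\cdot R,\qquad d_i=n_i\cdot r_0>0,\qquad v_i=-n_i\cdot w,\qquad Z_i=\{\tau:y_i(\tau)=0\}. \tag{9}$$

On a feasible trajectory, $y_i'=0$ on $Z_i$. For any $a\in L^2$ and $\xi\ge0$, Taylor's formula reads

$$\big\langle a,\ n_i(\xi-\cdot)_+\big\rangle=y_i(\xi)-d_i+v_i\xi. \tag{10}$$

**Lemma 2.** *(i) There are nonnegative measures $\mu_i$, carried by the sets $Z_i$ of the optimal trajectory, such that*

$$a^*=\sum_i n_i\phi_i,\qquad \phi_i(\tau)=\int(\xi-\tau)_+\,d\mu_i(\xi). \tag{11}$$

*Each $\phi_i$ is finite and square integrable.*

*(ii) A feasible acceleration of the form*

$$a(\tau)=\sum_k p_k\,n_{i_k}(\tau_k-\tau)_+,\qquad p_k\ge0,\quad y_{i_k}(\tau_k)=0, \tag{12}$$

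*with finitely many terms, is the global optimum.*

*Proof.* Part (i) is a multiplier rule, proved in Appendix A. For (ii), let $\tilde a$ be feasible, with distances $\tilde y_i$. Equation (10) gives $\langle a,\tilde a-a\rangle=\sum_kp_k\tilde y_{i_k}(\tau_k)\ge0$. Hence $\lVert\tilde a\rVert\ge\lVert a\rVert$. ∎

### B. Constrained Arcs and Touch Points

In a wide pyramid, the reaction of one face never pushes the lander toward another. This leaves very few possibilities for the contacts.

**Lemma 3.** *Let $K$ be wide. On the optimal trajectory, each $Z_i$ is empty, a point $\{\tau_i\}$, or a half-line $[\tau_i,\infty)$. Each $\mu_i$ is zero or a point mass at $\tau_i$.*

*Proof.* By Eq. (11), $y_i''=\sum_jG_{ij}\phi_j$. This function is nonincreasing and satisfies $y_i''\ge\phi_i\ge0$. Thus $y_i$ is convex and nonnegative, and $Z_i$ is a closed interval or empty.

If $Z_i$ has at most one point, we are done. Otherwise let $\tau_i=\min Z_i$. At any interior point $\tau$ of $Z_i$ we have $y_i''(\tau)=0$. By monotonicity $y_i''$ vanishes from then on, and so does $y_i$. Also $\phi_i(\tau)=0$, so $\mu_i$ has no mass beyond $\tau$. Letting $\tau\downarrow\tau_i$ completes the proof. ∎

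### C. Switching Point Conditions

For a solution of the form (12), put $\nu_k=p_k\tau_k^2/2$ and $\rho_{kl}=\min(1,\tau_k/\tau_l)$. The tangency conditions $y_{i_k}(\tau_k)=y_{i_k}'(\tau_k)=0$ are equivalent to

$$v_{i_k}=\int_0^{\tau_k}y_{i_k}''\,d\tau,\qquad d_{i_k}=\int_0^{\tau_k}\tau\,y_{i_k}''\,d\tau.$$

Evaluating the integrals gives

$$v_{i_k}=\sum_lG_{i_ki_l}\,\nu_l\,\rho_{kl}(2-\rho_{kl}),\qquad 3d_{i_k}=\sum_lG_{i_ki_l}\,\nu_l\tau_l\,\rho_{kl}^2(3-2\rho_{kl}). \tag{13}$$

Integrating Eq. (12) twice and returning to physical time gives

$$r(t)=\lambda^3B+\lambda^2t\,A+\frac13\sum_k\nu_k\tau_k\,n_{i_k}\left(1-\frac t{t_k}\right)_+^3,\qquad \frac1{t_k}=\frac1{\tau_k}+\frac1{t_f}, \tag{14}$$

where $A=w+\sum_k\nu_kn_{i_k}$ and $B=r_0-\frac13\sum_k\nu_k\tau_kn_{i_k}$.

The controller $u=\ddot r-g$ is therefore continuous and piecewise linear. Its *switching points*, where its slope jumps, are the times $t_k$ with $p_k>0$.

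### D. The Combined Guidance Law

Equations (13) depend on which faces are met and in what order. In a wide pyramid, neither has to be guessed.

Let $\mathcal D$ be the convex set of $(p,q)\in\mathbb R^{2m}$ in which each pair $(p_i,q_i)$ either equals $(0,0)$ or has $p_i>0$ and $q_i\ge0$. Put $h_i(\tau)=(q_i-p_i\tau)_+$ and

$$\Phi(p,q)=\frac12\sum_{i,j}G_{ij}\langle h_i,h_j\rangle+\sum_i(p_id_i-q_iv_i). \tag{15}$$

This function is explicit. With $\tau_i=q_i/p_i\le\tau_j=q_j/p_j$,

$$\langle h_i,h_j\rangle=\tfrac16\,p_ip_j\,\tau_i^2(3\tau_j-\tau_i).$$

**Theorem 1.** *Let $K$ be wide, let $r_0$ be interior, and let $V_0$ and $t_f>0$ be arbitrary.*

*(i) Before touchdown, the optimal trajectory meets each face never, at one instant, or on one arc lasting until $t_f$. The optimal controller is continuous and piecewise linear, with at most $m$ switching points. If all $G_{ij}>0$, an arc on a face can begin only at the last switching point.*

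*(ii) The function $\Phi$ is convex on $\mathcal D$ and attains its minimum $-W$. Every minimizer gives $a^*=\sum_in_ih_i$, and hence the optimal trajectory through Eq. (14).*

*(iii) At every interior state, the optimal closed-loop law is*

$$u^*=-g-\frac{6r}{t_{go}^2}-\frac{4V}{t_{go}}+\sum_{i=1}^mq_in_i, \tag{16}$$

*where $(p,q)$ minimizes $\Phi$ for $d_i=n_i\cdot r$ and $v_i=-n_i\cdot(V+3r/t_{go})$.*

*(iv) For each $m\ge3$ and each prescribed $t_f$, some wide pyramid and initial state require $m$ switching points. Every right square pyramid with slope at most 45° has initial states that require four.*

*Proof.* (i) The first two claims follow from Lemma 3 and Eq. (14). Suppose that all $G_{ij}>0$ and $Z_i=[\tau_i,\infty)$. Then $y_i''=0$ forces every $\phi_j$ to vanish beyond $\tau_i$, so there is no later switching point. If $\tau_i$ were not a switching point, $y_i$ would be affine near $\tau_i$ and would vanish earlier, which is impossible.

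(ii) For fixed $\tau$, each $h_i(\tau)$ is a nonnegative convex function of $(p,q)$. The form $\sum G_{ij}z_iz_j$ is convex because $G$ is a Gram matrix. It is nondecreasing in each $z_i$ on the nonnegative orthant because $G_{ij}\ge0$. The composition is therefore convex, and integration in $\tau$ shows that $\Phi$ is convex.

Put $b=\sum_in_ih_i$. Applying Eq. (10) to the optimal trajectory gives

$$\Phi(p,q)+W=\frac12\lVert b-a^*\rVert^2+\sum_{i:\,p_i>0}p_i\,y_i(q_i/p_i). \tag{17}$$

Both terms on the right are nonnegative. Both vanish for the masses and contact times of Lemma 3. Thus $\min\Phi=-W$, and $b=a^*$ at every minimizer.

(iii) The tail of an optimal trajectory is the unique optimum from its own initial state. Apply (ii) there and evaluate Eq. (6) at $\tau=0$, where $\lambda=1$.

(iv) The constructions are given in Appendix B. ∎

Equation (17) also controls inexact solutions. If $\Phi$ is within $\varepsilon$ of its minimum, then $\lVert b-a^*\rVert^2\le2\varepsilon$.

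When at most two of the $p_i$ are positive, the solution has a closed form.

**One face.** Equations (13) give $\nu_1=v_1$ and $\tau_1=3d_1/v_1$, so $q_1=2v_1^2/(3d_1)$. Before contact, the normal component of Eq. (16) is $-g_n+2V_n^2/(3r_n)$. This is the plane-constrained law of [10].

**Two faces.** Label the faces so that $\rho=\tau_1/\tau_2\le1$. Put $\sigma=G_{12}$ and $\Delta=1-\sigma^2\rho(2-\rho)$. Three of Eqs. (13) give

$$\nu_1=\frac{v_1-\sigma\rho(2-\rho)v_2}{\Delta},\qquad \nu_2=\frac{v_2-\sigma v_1}{\Delta},\qquad \tau_2=\frac{3d_2}{\nu_2+\sigma\rho\nu_1}. \tag{18}$$

The fourth becomes an equation of degree at most three:

$$d_2\rho\big[v_1\big(1-\sigma^2\rho(3-2\rho)\big)+\sigma\rho(1-\rho)v_2\big]=d_1\big[v_2\big(1-\sigma^2\rho^2(2-\rho)\big)-\sigma(1-\rho)v_1\big]. \tag{19}$$

Conversely, take any root $\rho\in(0,1]$ with $\nu_1,\nu_2>0$. Then $y_1$ and $y_2$ are convex with double zeros, and so they are nonnegative. If the other faces are respected, the root gives the global optimum by Lemma 2(ii). For $\sigma>0$ and $\rho<1$, the lander touches face 1, leaves it, and later settles on face 2.

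### E. Optimality of Remaining on the Constraint

We first express the law of [10] in the variables (4), for an arbitrary pyramid. Let a point $\gamma(\tau)$ leave $r_0$ with constant velocity $w$, subject to the following rules. Ties are broken arbitrarily.

1. If it reaches a face, at time $\xi_1$, remove its velocity component along the normal $e_1$ of that face.
2. If it then reaches an edge of that face, at $\xi_2\ge\xi_1$, remove the component along $e_2$. This is the unit vector in the face that is perpendicular to the edge and points into the face.
3. If it then reaches the apex, at $\xi_3\ge\xi_2$, remove the remaining component, along the unit vector $e_3$ that generates the edge.

Define the *face–edge law* by

$$R^{FE}(\tau)=\int_0^16\zeta(1-\zeta)\,\gamma\!\left(\frac\tau{3\zeta}\right)d\zeta. \tag{20}$$

This is an average of points of $K$, so it lies in $K$. The averaging leaves affine coordinates unchanged. For each stage $k$ that occurs, it sends the coordinate $(e_k\cdot r_0)(1-\tau/\xi_k)_+$ to $(e_k\cdot r_0)\big(1-\tau/(3\xi_k)\big)_+^3$. Hence

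$$a^{FE}=\sum_ke_kf_k,\qquad f_k(\tau)=\frac{2\,e_k\cdot r_0}{9\xi_k^3}\,(3\xi_k-\tau)_+. \tag{21}$$

In physical time, stage $k$ begins at $t_k=-3\,(e_k\cdot r_0)/(e_k\cdot V_0)$. When there is no third stage, this is exactly the law of [10]. In that paper the third stage is avoided by restricting the flight time.

**Theorem 2.** *Let $r_0$ be interior and let $t_f$ be prescribed.*

*(i) The face–edge law is optimal in any pyramid if it has at most one stage. It is optimal for all initial data if no dihedral angle exceeds 90°. Such a pyramid is triangular.*

*(ii) Suppose that the law has exactly two stages, with $\xi_1<\xi_2$, and let $\beta$ be the dihedral angle at the edge. The law is optimal if and only if $\beta\le90^\circ$.*

*(iii) In the situation of (ii) with $\beta>90^\circ$,*

$$J^*<J^{FE}\le\frac{J^*}{\sin^2\beta}. \tag{22}$$

*For every obtuse edge of every pyramid, the supremum of $J^{FE}/J^*$ over such initial states equals $1/\sin^2\beta$.*

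*Proof.* Number the faces in the order in which $\gamma$ meets them.

(i) The case of at most one stage is immediate from Lemma 2(ii). The dihedral angles are the angles of a convex spherical $m$-gon, so their sum exceeds $(m-2)\pi$. If none is obtuse, then $m=3$ and $G_{ij}\le0$ for all $i\ne j$.

In that case $e_k$ is a positive multiple of $n_k-\sum_{j<k}(n_k\cdot e_j)e_j$. By induction, $n_k\cdot e_j\le0$ for $j<k$, and $e_k$ is a nonnegative combination of $n_1,\dots,n_k$. In particular $e_k\cdot r_0>0$. Faces $1,\dots,k$ are all active at $\tau=3\xi_k$. Thus Eq. (21) has the form (12), and Lemma 2(ii) applies.

(ii) Put $\sigma=-\cos\beta$ and $\kappa=\sin\beta$, so that $e_2=(n_2-\sigma n_1)/\kappa$. Since $\xi_1<\xi_2$, we have $e_2\cdot r_0>0$. If $\sigma\le0$, Lemma 2(ii) applies as before.

Now let $\sigma>0$. At $\tau=3\xi_2$, the slope of $a^{FE}$ jumps by a positive multiple of $e_2$. The point $R^{FE}(3\xi_2)=\gamma(3\xi_2)$ is not the apex, so only faces 1 and 2 are active there. If the law were optimal, Lemma 2(i) would make $e_2$ a nonnegative combination of $n_1$ and $n_2$. Its $n_1$-coefficient is $-\sigma/\kappa<0$, a contradiction.

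(iii) The strict inequality follows from (ii). Let $W_k=\frac12\lVert f_k\rVert^2$ and $b=f_1n_1+\kappa f_2n_2$. The function $b$ is built from contact points of $R^{FE}$, so Eq. (10) gives $\langle b,a^*\rangle\ge\langle b,a^{FE}\rangle$. Also $|\kappa n_2-e_2|=\sigma$. Therefore

$$W\ge\langle b,a^*\rangle-\tfrac12\lVert b\rVert^2\ge\tfrac12\lVert a^{FE}\rVert^2-\tfrac12\lVert b-a^{FE}\rVert^2=W_1+\kappa^2W_2.$$

Since $J^{FE}=J_0+W_1+W_2$ and $J_0\ge0$, this proves Eq. (22).

For sharpness, take

$$r_0=\varepsilon e_1+2e_2+Me_3,\qquad w=-\varepsilon e_1-e_2+Me_3.$$

The vector $\kappa n_2-e_2$ has inner product $\sigma\kappa>0$ with $n_1$ and $0$ with $n_2$. The trajectory generated by $b$ therefore respects faces 1 and 2. Every other normal satisfies $n_j\cdot e_3>0$. For large $M$, the term $M(1+\tau)e_3$ keeps both this trajectory and $\gamma$ away from the other faces, because the remaining terms are $O(1+\tau)$ and independent of $M$.

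Thus $\xi_1=1$, $\xi_2=2$, there is no third stage, and $W\le\frac12\lVert b\rVert^2$. As $\varepsilon\to0$, we have $W_1\to0$ and $\frac12\lVert b\rVert^2\to\kappa^2W_2$. Hence $(W_1+W_2)/W\to1/\kappa^2$.

Finally, replace $r_0$ by $\alpha r_0$, keeping $w$ and $t_f$ fixed. The scaling $R\mapsto\alpha R(\cdot/\alpha)$ divides $W$, $W_1$, and $W_2$ by $\alpha$, while $J_0$ stays bounded as $\alpha\to0$. The ratio of total costs thus has the same supremum. ∎

**Remark.** The optimality argument in [10] rests on the fact that the unconstrained law, started tangentially on a face, stays in its plane. This settles the one-face case. Once that law would cross a neighboring face, it is no longer the optimal continuation. The second constraint used in [10], $e_2\cdot r\ge0$, in effect replaces the neighboring face by a perpendicular wall. At an obtuse edge this wall excludes cheaper admissible trajectories.

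### F. Optimal Final Time

The flight time enters problem (8) only through $w$:

$$J^*(t_f)=J_0(t_f)+W\big(r_0,\ V_0+3r_0/t_f\big).$$

**Theorem 3.** *Let $K$ be any pyramid and let $r_0$ be interior.*

*(i) Optimal final times exist, and each satisfies*

$$|g|^2t_f^4-4\,|V_0t_f+3r_0|^2+6t_f^2\;r_0\cdot a^*(0)=0. \tag{23}$$

*Here $a^*$ depends on $t_f$. In a wide pyramid, $r_0\cdot a^*(0)=\sum_iq_id_i$.*

*(ii) Let $t_f^0$ be a global minimizer of $J_0$ whose unconstrained trajectory leaves $K$. Then every optimal final time is strictly less than $t_f^0$.*

*(iii) If*

$$-\frac{r_0\cdot V_0}{|r_0|}\le\left(\frac{64}3\right)^{1/4}\sqrt{|g|\,|r_0|}, \tag{24}$$

*then $J^*$ is strictly convex in $1/t_f$, and Eq. (23) has exactly one positive root.*

*Proof.* The function $W(r_0,\cdot)$ is finite and convex. On an initial interval, the optimal $R$ is interior and $a^*$ is affine. Choose a smooth $\chi$ supported in that interval, with $\chi(0)=0$ and $\chi'(0)=1$. For small $z\in\mathbb R^3$, the curve $R+\chi z$ stays in $K$. Integration by parts gives

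$$W(r_0,w+z)\le W(r_0,w)-a^*(0)\cdot z+O(|z|^2).$$

Together with convexity, this shows that $W$ is differentiable in $w$, with gradient $-a^*(0)$. Consequently

$$\frac{dJ^*}{dt_f}=\frac{dJ_0}{dt_f}+\frac{3\,r_0\cdot a^*(0)}{t_f^2},\qquad \frac{dJ_0}{dt_f}=\frac{|g|^2}2-\frac{2|w|^2}{t_f^2}. \tag{25}$$

(i) We have $J^*\ge J_0\to\infty$ as $t_f\to0$ and as $t_f\to\infty$. A minimizer therefore exists, and Eq. (25) gives Eq. (23).

(ii) By Eq. (11), $r_0\cdot a^*(0)=\sum_id_i\phi_i(0)$. This is nonnegative, and positive unless $a^*=0$. So $J^*-J_0$ is nondecreasing, with positive derivative at $t_f^0$. Hence $t_f^0$ is not stationary, and every larger time costs more than $t_f^0$.

(iii) Put $s=1/t_f$. The term $W(r_0,V_0+3sr_0)$ is convex in $s$. The arithmetic–geometric mean inequality gives

$$\frac{d^2J_0}{ds^2}=\frac{|g|^2}{s^3}+36|r_0|^2s+12\,r_0\cdot V_0\ \ge\ 4\cdot12^{3/4}|g|^{1/2}|r_0|^{3/2}+12\,r_0\cdot V_0,$$

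with equality for only one $s$. The right side is nonnegative under Eq. (24). ∎

### G. Switching Points in an Arbitrary Pyramid

If $K$ is not wide, the distances $y_i$ need not be convex and the proof of Lemma 3 fails. The final-time condition still limits the number of switching points.

Let $\delta$ be the infimum of the lengths of curves on the unit sphere that meet three different faces. It is positive, since three faces share only the apex. Let

$$\eta=\max_{|k|=1}\min_i\,n_i\cdot k>0,\qquad d=\min_id_i.$$

**Theorem 4.** *Let $K$ be any pyramid, let $r_0$ be interior, and let $t_f$ be an optimal final time. Then $a^*$ has the form (12). The optimal controller is continuous and piecewise linear, and its number $N$ of switching points satisfies*

$$N\le4+\frac4\delta\left(\pi+\frac{2+\ln\Lambda}\eta\right),\qquad \Lambda=\max\left\{1,\ \frac{4|V_0|^2|r_0|}{3|g|\,d^2}\right\}. \tag{26}$$

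The proof is in Appendix C. In every pyramid, the free-final-time optimum is thus given by Eq. (14), with parameters solving the finite system (13) and (23).

## V. Performance Analysis

### A. Sample Case

The numbers below are rounded evaluations of the closed-form expressions. They are illustrative and are not used in any proof.

Take the square pyramid of [10]. With $S=\sin5^\circ$ and $C=\cos5^\circ$, its normals are

$$n_{1,3}=(\mp S,\,0,\,-C),\qquad n_{2,4}=(0,\,\mp S,\,-C).$$

From the sample run of [10], take $r_0=(152400,\,30480,\,-15240)$ m, $g=(0,0,1.625)$ m/s², and the prescribed time $t_f=394.5$ s. Changing the down-range velocity of that run by $-300$ m/s gives $V_0=(-1214.4,\,0,\,200)$ m/s.

Then $(d_1,d_2)=(1899.5,\ 12525.5)$ m and $(v_1,v_2)=(78.95,\ 103.99)$ m/s. Equation (19) has the root $\rho=0.0638$, with $(\nu_1,\nu_2)=(75.37,\ 29.19)$ m/s and $\tau_2=1106$ s.

The coordinates $R_x$ and $R_y$ are concave, with final slopes $-62.0$ and $229.2$ m/s. Hence $y_4-y_2=2SR_y$ and $y_3-y_2=S(R_x+R_y)$ increase from positive values. Faces 3 and 4 are respected, so this root gives the optimum.

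**Table 1. Comparison at $t_f=394.5$ s (costs in m²/s³).**

| Law | First switching point | Second switching point | $J-J_0$ | $J$ |
|---|---|---|---|---|
| Ref. [10] | enters face 1 at 61.0 s | enters the edge at 299.6 s | 80.8 | 3736.7 |
| Optimal | touches face 1 at 59.9 s | enters face 2 at 290.8 s | 58.0 | 3713.9 |

The cost due to the constraint falls by 28%, and the total cost by 0.6%.

### B. Complete Pyramid

In a right square pyramid, the inner product of adjacent normals is the squared cosine of the slope. All four dihedral angles are therefore obtuse. By Theorem 2, every face-then-edge trajectory of [10] in such a pyramid can be strictly improved without changing its flight time.

For the 5° slope, the supremum in Theorem 2(iii) is $1/(1-\cos^45^\circ)\approx66$. The initial states used to approach this value are extreme, and Table 1 shows that the loss can be far smaller.

## VI. Conclusions

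For a wide pyramid and an interior initial position, the minimum-effort landing law is the unconstrained law plus one correction per face. The corrections solve a convex program in $2m$ variables, with no time discretization and no search over contact sequences. Moving from a face onto an edge as in [10] is optimal only when the dihedral angle is not obtuse. For every convex pyramid, the free-final-time controller is piecewise linear, with an explicit bound on its number of switching points.

Some questions remain open. For pyramids that are neither wide nor covered by Theorem 2(i), the paper gives a finite system of conditions at the optimal flight time, but no finite convex program. Uniqueness of the flight time is proved only under Eq. (24), and the bound (26) is not claimed to be sharp. Thrust bounds are not treated.

## Appendix A: Proof of Lemma 2(i)

We use the multiplier theorem for convex programs [13, Sec. 8.3]. Suppose a convex function is minimized under affine inequality constraints with values in an ordered normed space, and some point satisfies the constraints strictly, that is, in the interior of the positive cone. Then there is a nonnegative continuous multiplier for which the minimizer minimizes the Lagrangian and complementary slackness holds.

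Let $R$ be optimal and fix $L>0$. For $b\in L^2(0,L)$, extended by zero, put $h(\tau)=\int_0^\tau(\tau-\xi)b(\xi)\,d\xi$. Impose, for all $i$,

$$y_i+n_i\cdot h\ge0\ \text{ on }[0,L],\qquad n_i\cdot h(L)\ge0,\qquad n_i\cdot h'(L)\ge0.$$

These conditions imply $R+h\in K$ on $[0,\infty)$. So $b=0$ minimizes $\frac12\int_0^L|a^*+b|^2d\tau$ subject to them. The choice $b\equiv r_0$ satisfies them strictly.

Apply the theorem in $C[0,L]^m\times\mathbb R^{2m}$. It gives measures $\mu_i^L\ge0$ carried by $Z_i\cap[0,L]$, and constants $\alpha_i,\beta_i\ge0$, such that

$$a^*(\tau)=\sum_in_i\left[\int(\xi-\tau)_+\,d\mu_i^L(\xi)+\alpha_i(L-\tau)+\beta_i\right],\qquad 0\le\tau\le L.$$

Thus $a^*$ is continuous, $r_0\cdot a^*\ge0$, and $(a^*)''=\sum_in_i\mu_i^L$ on $(0,L)$. Define $\mu_i$ to equal $\mu_i^{j+2}$ on $[j,j+1)$ for $j=0,1,\dots$. Then $(a^*)''=\sum_in_i\mu_i$ on $(0,\infty)$.

The function $r_0\cdot a^*$ is nonnegative, convex, and square integrable. It and its slope therefore tend to zero at infinity. Integrating twice from infinity gives $r_0\cdot a^*=\sum_id_i\phi_i$, so each $\phi_i$ is finite and square integrable. Finally, $a^*-\sum_in_i\phi_i$ is affine and square integrable, and hence zero. ∎

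## Appendix B: Proof of Theorem 1(iv)

It suffices to construct a feasible $R$ of the form (12), with $R(0)$ interior and with the required number of distinct $\tau_k$ having $p_k>0$. For any $t_f$, we then take $r_0=R(0)$ and $V_0=R'(0)-3r_0/t_f$.

**A pyramid with $m$ faces.** Let

$$R(\tau)=(\tau,1,0)+\varepsilon\sum_{j=1}^mn_j(j-\tau)_+^3.$$

Define $n_m,n_{m-1},\dots,n_1$ in turn, taking $n_i$ to be the unit vector along $R(i)\times R'(i)$. This product involves only the $n_j$ with $j>i$. As $\varepsilon\to0$, every $n_i$ tends to $(0,0,-1)$, so all $G_{ij}>0$ for small $\varepsilon>0$.

Each $y_i$ is then convex, strictly convex on $[0,m]$, and has a double zero at $\tau=i$. So $R$ is feasible and $R(0)$ is interior. The point $R(i)$ lies on plane $i$ and on no other. The cone therefore has $m$ distinct faces, and it contains no line because $m\ge3$. The trajectory has $m$ switching points.

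**A right square pyramid.** Number the faces cyclically. Adjacent normals have inner product $c\in[\frac12,1)$, and opposite normals have inner product $2c-1$. Up to scale, the only linear relation among them is $n_1-n_2+n_3-n_4=0$.

Take $(\tau_1,\dots,\tau_4)=(1-\varepsilon,1,2,3)$ and $\phi_j=p_j(\tau_j-\tau)_+$, with $p_j>0$ to be chosen. Define $y_i$ by

$$y_i''=\sum_jG_{ij}\phi_j,\qquad y_i(\tau_i)=y_i'(\tau_i)=0.$$

Then $y_i\ge0$ and $y_i(0)>0$. These functions are the distances $n_i\cdot R$ of a curve with $R''=\sum_jn_j\phi_j$, provided that $Y=y_1-y_2+y_3-y_4$ vanishes identically.

We have $Y''=0$. For $\tau\ge3$, we also have $Y(\tau)=\int(\tau-\xi)\Gamma(\xi)\,d\xi$, where $\Gamma$ vanishes outside $(1-\varepsilon,3)$ and

$$\Gamma=\begin{cases}c\phi_2+(2c-1)\phi_3+c\phi_4&\text{on }(1-\varepsilon,1),\\ (1-c)(\phi_4-\phi_3)&\text{on }(1,2),\\ \phi_4&\text{on }(2,3).\end{cases}$$

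It is thus enough that $\Gamma$ have zero mass and zero first moment. Write $\Gamma=p_2\Gamma_2+p_3\Gamma_3+p_4\Gamma_4$.

- The function $\Gamma_2$ has positive mass and centroid less than $1$.
- As $\varepsilon\to0$, the mass of $-\Gamma_3$ tends to $(1-c)/2>0$, and its centroid tends to $4/3$.
- The function $\Gamma_4$ has positive mass. Its limiting centroid exceeds $13/9$, the centroid of its part on $(1,2)$.

For small $\varepsilon$, the centroid of $-\Gamma_3$ lies strictly between the other two. With $p_1=p_3=1$, there are therefore $p_2,p_4>0$ that cancel both moments. ∎

## Appendix C: Proof of Theorem 4

Write $a=a^*$, and let $R$ be the optimal trajectory. If $w\in K$, then $a=0$ and there is nothing to prove. Otherwise $n_i\cdot V_0+3d_i/t_f<0$ for some $i$, so $3/t_f<|V_0|/d$. Since $d\le|r_0|$, this gives $|w|\le2|V_0||r_0|/d$, and hence

$$\frac{2|w|}{|g|t_f}\le\Lambda. \tag{C1}$$

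**Step 1: The speed $s=|R'|$ is nonincreasing and bounded below.** We use a first integral of Noether type. By Eq. (11), $R$ is $C^2$ and $a''=\sum_in_i\mu_i$. Since $y_i=y_i'=0$ on $Z_i$, the measures $R\cdot a''$ and $R'\cdot a''$ vanish. For $I=2|R'|^2-3R\cdot a$, differentiation in the sense of distributions gives

$$I'=R'\cdot a-3R\cdot a',\qquad I''=|a|^2-2R'\cdot a',\qquad I'''=0.$$

So $I$ is a polynomial. The $\phi_i$ are nonincreasing and square integrable, so $a=o(\tau^{-1/2})$. Also $a\in L^2$ gives $R'=o(\tau^{1/2})$ and $R=o(\tau^{3/2})$. Thus $I=o(\tau)$, and $I$ is constant. Evaluating at $\tau=0$ and using Eq. (23) gives $I=|g|^2t_f^2/2$.

Now $R\cdot a=\sum_iy_i\phi_i\ge0$, so $s\ge|g|t_f/2$. From $I'=0$ we obtain $ss'=3\sum_iy_i\phi_i'\le0$. By Eq. (C1),

$$\int_0^\infty\frac{|s'|}s\,d\tau\le\ln\Lambda. \tag{C2}$$

Moreover, $R$ never reaches the apex. There every $y_i'$ would vanish, which would force $s=0$.

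**Step 2: The direction $\omega=R/|R|$ travels a bounded distance.** Let $k$ be a unit vector attaining $\eta$, and put $f=k\cdot R'$. Then $|f|\le s$ and $\eta|a|\le\eta\sum_i\phi_i\le f'$. The unit tangent $T=R'/s$ satisfies $|T'|\le|a|/s$. Integration by parts and Eq. (C2) give, for every $L$,

$$\eta\int_0^L|T'|\,d\tau\le\int_0^L\frac{f'}s\,d\tau=\left[\frac fs\right]_0^L+\int_0^L\frac{fs'}{s^2}\,d\tau\le2+\ln\Lambda.$$

We next compare the length of the radial projection with the total curvature. This comparison is classical (see [14] for closed curves), and the version needed here is short. Let $\vartheta\in[0,\pi]$ be the angle between $\omega$ and $T$. It is locally Lipschitz. Since $\omega'=(s/|R|)(T-\omega\cos\vartheta)$,

$$(\cos\vartheta)'=|\omega'|\sin\vartheta+\omega\cdot T'\ge\big(|\omega'|-|T'|\big)\sin\vartheta.$$

Thus $|\omega'|\le|T'|-\vartheta'$ wherever $\sin\vartheta>0$. On the set where $\sin\vartheta=0$, we have $\omega'=0$, and $\vartheta'=0$ almost everywhere, so the inequality holds there too. Integrating,

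$$\Theta:=\int_0^\infty|\omega'|\,d\tau\le\pi+\frac{2+\ln\Lambda}\eta. \tag{C3}$$

**Step 3: Two faces produce at most four switching points.** Let $U\subset(0,\infty)$ be an open interval on which no faces other than 1 and 2 are met. Put $\sigma=G_{12}\in(-1,1)$. On $U$,

$$y_1''''=\mu_1+\sigma\mu_2,\qquad y_2''''=\sigma\mu_1+\mu_2.$$

We claim that the support of $\mu_1+\mu_2$ has at most four points in $U$.

Suppose first that $\sigma\ge0$, so that $y_1''$ is convex on $U$. Assume that $\mu_1$ has three support points $\xi_1<\xi_2<\xi_3$ in $U$. They are double zeros of $y_1$. By Rolle's theorem, $y_1''$ has two distinct zeros on each side of $\xi_2$. Convexity then forces $y_1''=0$ near $\xi_2$. Hence $\mu_1=0$ near $\xi_2$, a contradiction. The same argument applies to $\mu_2$.

Suppose next that $\sigma<0$. If $Z_1\cap U$ were not an interval, there would be two of its points with $y_1>0$ between them. Between these points $y_1''''=\sigma\mu_2\le0$, so $y_1''$ is concave. It is nonnegative at both points, since they are minima of $y_1$. Thus $y_1$ is convex between two zeros, which contradicts $y_1>0$.

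So $Z_1\cap U$ and, likewise, $Z_2\cap U$ are intervals, possibly empty or single points. Away from their at most four endpoints, the set of active faces is locally constant. There $y_i''''=0$ for each active face, and $\mu_i=0$ for each inactive face. Since $|\sigma|<1$, both measures vanish. This proves the claim.

**Step 4: Counting.** Cover $(0,\infty)$ by $\lfloor\Theta/\delta\rfloor+1$ open intervals, on each of which $\omega$ travels less than $\delta$. Each interval involves at most two faces. By Step 3, the measures $\mu_i$ are together supported on at most $4(\lfloor\Theta/\delta\rfloor+1)$ points. Equation (11) therefore has the form (12), and Eqs. (14) and (C3) give the theorem. ∎
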